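# Lower bounds on the interventions needed for invariant prediction with a logistic response

Claude

*Autonomous unpublished manuscript*

## Contents

Introduction
1. Designs which identify the parents
2. Sufficient conditions for identifiability
3. Hiding the parents of a logistic response
4. An example with binary covariates
5. When do small interventions suffice?

Bibliography
Appendices

## Introduction

Experiments usually change few things at once. A geneticist can knock out one or two genes and record whether a cell survives, but can hardly knock out half of the genome. It is therefore useful to know when small experiments are guaranteed to reveal the direct causes of an outcome.

Invariant prediction searches for sets of covariates on which the regression of the response is the same in every experiment, and reports their intersection. For linear Gaussian models, Peters, Bühlmann, and Meinshausen [2016, Theorem 2] show that one suitable do-intervention per covariate makes this intersection equal to the parent set. No faithfulness assumption is needed. The Part III essay *New advances in causal inference* [Essay] develops this in two directions. Its Theorem 4.5 treats additive structural equation models, and its Section 2 adapts the method to generalized linear models. It has no identifiability theorem for the logistic responses which it goes on to simulate.

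We determine what happens when these two directions are combined. The response has an additive predictor and a link function, while the covariates have arbitrary acyclic mechanisms with positive densities. We ask which families of do-intervention targets identify the parents in *every* such model.

- For the identity and log links, it is enough that each covariate is targeted.
- For the logit link, the exact condition is that certain hypergraphs of untargeted covariates are not two-colourable. With $p$ covariates, some experiment must target $\lceil p/2\rceil$ of them, and this is sharp. If no experiment targets more than $k$, then at least $2^{p-k-1}$ different target sets are needed.
- Targets of size proportional to $p$ are needed even for ordinary logistic regression on binary covariates.

These are worst-case results. The exact criterion allows measurable, unbounded additive components, and for binary covariates we determine only the order of the target size. Some discreteness is essential: if the components are continuous functions on intervals, we show that pairs of targets suffice.

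The closest lower bounds we know of are those of Hyttinen, Eberhardt, and Hoyer [2011] and Eberhardt [2013]. They show that small experiments can fail to distinguish causal structures with latent confounders and unrestricted mechanisms; the former also prove that single targets suffice for noisy-OR models. Our examples have no latent variables, and both the true and the spurious regression are additive logistic. Kook et al. [2024, Proposition 10] show that parents in transformation models need not be identifiable from the observational distribution. Gu et al. [2024] and Mazaheri, Zhang, and Uhler [2026] give graphical identifiability results under non-degeneracy or weakened faithfulness conditions, which we do not impose.

Section 1 states the criterion and its consequences. We prove sufficiency in Section 2 and necessity in Section 3. Section 4 gives the binary example, and Section 5 treats two classes of models which escape the lower bounds.

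## Section 1. Designs which identify the parents

Here we define the models and experiments in Section 1.1, state the main theorem in Section 1.2, and count the experiments it demands in Section 1.3.

### 1.1 Additive models with a link function

Write $[p]=\{1,\dots,p\}$ and fix a strictly increasing inverse link $\psi:\mathbb R\to\mathbb R$. A *model* is an acyclic structural equation model for $(Y,X_1,\dots,X_p)$, with independent noise variables, such that:

- each $X_j$ takes values in a standard Borel space, its *range*, and for every value of its parents has a strictly positive density with respect to a fixed $\sigma$-finite measure;
- the mean of $Y$ given its parents is $\psi(F)$, where
$$F=\eta+\sum_{j=1}^p f_j(X_j),$$
and the measurable function $f_j$ is non-constant exactly when $j\in\mathrm{pa}(Y)$;
- $Y$ is integrable in every environment considered.

The model is *logistic* if $Y\in\{0,1\}$ and $\psi(t)=\sigma(t):=1/(1+e^{-t})$.

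A *design* $\mathcal A$ is a family of *target sets* $A\subseteq[p]$. Its set of environments $\mathcal E$ consists of the observational setting and the interventions $\mathrm{do}(X_A=a)$, for all $A\in\mathcal A$ and all $a$ in the product of the ranges. Allowing all values of $a$ strengthens our lower bounds.

For $S\subseteq[p]$, the hypothesis $H_{0,S}(\mathcal E)$ says that there is a single measurable additive predictor $\widetilde F=\widetilde\eta+\sum_{j\in S}\widetilde f_j(X_j)$ such that
$$\mathbb E[Y\mid X_S]=\psi(\widetilde F)\quad\text{almost surely in every }e\in\mathcal E. \tag{1.1}$$
We set $\widetilde f_j=0$ for $j\notin S$. For a binary response, (1.1) specifies the whole conditional distribution. The identifiable causal predictors are
$$S(\mathcal E)=\bigcap_{S:\,H_{0,S}(\mathcal E)\text{ is true}}S\ \subseteq\ \mathrm{pa}(Y).$$
A design is *identifying* for a class of models if $S(\mathcal E)=\mathrm{pa}(Y)$ throughout that class.

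A failure of identifiability cannot be repaired by a better test. Suppose an estimator satisfies $\mathbb P(\widehat S\subseteq S)\ge1-\alpha$ whenever $H_{0,S}(\mathcal E)$ is true, which is the usual guarantee of invariant prediction. If one such $S$ omits a parent, then $\mathbb P(\widehat S=\mathrm{pa}(Y))\le\alpha$ at every sample size.

### 1.2 Which designs are identifying?

For each $j$, define a hypergraph on $[p]\setminus\{j\}$ by
$$\mathcal H_j=\{[p]\setminus A: j\in A\in\mathcal A\}.$$
A hypergraph is *two-colourable*, or has *Property B*, if its vertices can be coloured red and blue with no monochromatic edge. An empty edge counts as monochromatic.

**Theorem 1.1.** *Let $\mathcal A$ be a design, and consider the models of Section 1.1.*

*(i) If $\psi(t)=t$ or $\psi(t)=e^t$, then $\mathcal A$ is identifying if and only if every covariate belongs to a target set.*

*(ii) For logistic models, $\mathcal A$ is identifying if and only if none of $\mathcal H_1,\dots,\mathcal H_p$ is two-colourable.*

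*(iii) A design satisfying the condition in (ii) is identifying for every $\psi$.*

Thus no link demands more of a design than the logit does. Taking $S$ to be the red vertices, the condition in (ii) becomes
$$\text{for all }j\text{ and }S\not\ni j,\text{ some }A\in\mathcal A\text{ contains }S\cup\{j\}\text{ or contains }[p]\setminus S. \tag{1.2}$$
We use this form in the proofs.

### 1.3 The size of an identifying design

Let $\mathfrak m(c)$ be the least number of edges in a $c$-uniform hypergraph which is not two-colourable. It is $O(c^22^c)$ [Erdős, 1964] and $\Omega(2^c\sqrt{c/\log c})$ [Radhakrishnan and Srinivasan, 2000].

**Corollary 1.2.** *Consider designs which are identifying for logistic models.*

*(i) The least possible size of the largest target set is $\lceil p/2\rceil$.*

*(ii) If all target sets have size at most $k$, each covariate belongs to at least $2^{p-k-1}$ of them.*

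*(iii) Let $c\ge1$ and $p\ge2c\,\mathfrak m(c)$. If each experiment must leave at least $c$ covariates untargeted, the least possible number of target sets lies between $\mathfrak m(c)$ and $2\mathfrak m(c)$.*

*Proof.* If all target sets have size below $p/2$, a balanced colouring of $[p]\setminus\{j\}$ has no monochromatic edge. Conversely, every colouring has a class of size at least $\lfloor p/2\rfloor$, so the design of all $\lceil p/2\rceil$-sets is identifying. This proves (i).

For (ii), we use the argument of Erdős [1963]. A uniformly random colouring makes each edge of $\mathcal H_j$ monochromatic with probability at most $2^{1-(p-k)}$, and these probabilities must sum to at least one.

For (iii), shrinking every edge of $\mathcal H_j$ to size $c$ cannot make it two-colourable, which gives the lower bound. For the upper bound, place two vertex-disjoint copies of an extremal hypergraph in $[p]$ and target the complements of their edges. Each $j$ is avoided by one copy, which is then contained in $\mathcal H_j$. □

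In particular, an identifying design with polynomially many target sets must, in some experiment, intervene on all but $O(\log p)$ covariates.

## Section 2. Sufficient conditions for identifiability

We now prove parts (i) and (iii) of Theorem 1.1. Throughout, we fix a topological order in which all non-descendants of $Y$ precede $Y$.

### 2.1 Intervening on the last variable

The following observation is the idea behind Theorem 2 of Peters et al. [2016] and Theorem 4.5 of [Essay].

**Lemma 2.1.** *Let $D=d_0+\sum_i d_i(X_i)$, and let $j$ be the last index for which $d_j$ is non-constant. Given an intervention targeting $j$, we can vary only the value assigned to $X_j$ to obtain two environments in which $\mathbb E\psi(D)$ differs, provided these expectations are finite.*

*Proof.* We have $D=D'+d_j(a_j)$, where $D'$ depends only on variables preceding $X_j$. Its distribution does not depend on $a_j$, and $\psi$ is strictly increasing. □

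**Lemma 2.2.** *Suppose every covariate belongs to a target set and $H_{0,S}(\mathcal E)$ is true. Then it remains true after deleting the descendants of $Y$ from $S$. For the resulting set,*
$$\mathbb E[\psi(F)\mid X_S]=\psi(\widetilde F)\quad\text{in every }e\in\mathcal E. \tag{2.1}$$

*Proof.* Suppose the last non-constant $\widetilde f_j$ belongs to a descendant of $Y$. By Lemma 2.1, varying the value of $X_j$ changes $\mathbb E\psi(\widetilde F)=\mathbb EY$, which is impossible. Thus $\widetilde F$ does not depend on descendants, and the tower property lets us delete them. Equation (2.1) follows because the mean of $Y$ given all its non-descendants is $\psi(F)$. □

### 2.2 The identity and log links

These two links are known to behave well when covariates are omitted [Gail, Wieand, and Piantadosi, 1984]. Here they allow us to subtract one predictor from the other.

*Proof of Theorem 1.1(i).* Suppose every covariate is targeted, and let $S$ satisfy (2.1). For either link, this gives $\mathbb E\psi(F-\widetilde F)=\psi(0)$ in every environment. By Lemma 2.1, every $f_j-\widetilde f_j$ is constant, so $\mathrm{pa}(Y)\subseteq S$.

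If $j$ is never targeted, take independent covariates and let $X_j$ be the only parent of $Y$. Then $H_{0,\emptyset}(\mathcal E)$ is true. □

### 2.3 General links

*Proof of Theorem 1.1(iii).* Condition (1.2) implies that every covariate is targeted. By Lemma 2.2, it is enough to rule out a set $S$ of non-descendants which satisfies (2.1) and omits a parent. Let $j$ be the last omitted parent, and take $A$ from (1.2).

If $A\supseteq S\cup\{j\}$, fixing $a_S$ fixes $\widetilde F$ and hence $\mathbb EY$. This contradicts Lemma 2.1 applied to $\eta+\sum_{i\in S}f_i(a_i)+\sum_{i\notin S}f_i(X_i)$.

If $A\supseteq[p]\setminus S$, then $F$ is a function of $X_S$ under $\mathrm{do}(X_A=a)$. Thus (2.1) gives $F=\widetilde F$ almost surely. By positivity, the distributions of $X_{S\setminus A}$ for different $a$ have the same null sets. Changing $a_j$ can add a non-zero constant to $F$ while leaving the function $\widetilde F$ unchanged, which is a contradiction. □

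## Section 3. Hiding the parents of a logistic response

We now show that the two kinds of experiment used in Section 2.3 are the only ones on which we can rely.

**Theorem 3.1.** *For all $m,n\ge1$, there is a logistic model with covariates $Z_1,\dots,Z_m,W_1,\dots,W_n$, all parents of $Y$, and functions $f_j$ such that*
$$\mathbb P(Y=1\mid W)=\sigma\Big(\tfrac12\sum_{j=1}^n f_j(W_j)\Big)$$
*observationally and under every do-intervention whose target set contains neither $\{Z_1,\dots,Z_m\}$ nor $\{Z_m,W_1,\dots,W_n\}$.*

Interventions on $Z$ will shift its contribution to the predictor. The variables $W$, which are children of $Z$, will sort the shifted population into groups within which the shift cannot be seen. We construct the groups in Section 3.1. Since a structural equation is not told which experiment is being run, Section 3.2 extracts the necessary information from $Z$ itself. Section 3.3 combines the two.

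### 3.1 Splitting a shifted density

Let
$$q(z)=\sigma(z/2),\qquad g(s)=\frac1{2\pi\cosh(s/2)}.$$
The function $q$ is holomorphic on $|\operatorname{Im}z|<2\pi$. From $q(s+i\pi)=1/(1-ie^{-s/2})$, $q'=q(1-q)/2$ and $q''=q'(1-2q)/2$, we get
$$\operatorname{Im}q(s+i\pi)=\pi g(s),\quad |q'(s+i\pi)|=\tfrac\pi2g(s),\quad |q''(s+i\pi)|=\tfrac\pi4g(s). \tag{3.1}$$
We also have $g(s+b)\le e^{|b|/2}g(s)$. The inversion formula in Appendix 1 gives
$$\int\sigma(t-s)g(s)\,ds=q(t). \tag{3.2}$$
So omitting an independent term with density $g$ halves the coefficients of a logistic regression. This is a case of the bridge distribution of Wang and Louis [2003].

Put $\lambda=5n$ and
$$\kappa(b)=\tfrac\lambda2e^{-\lambda|b|},\qquad g_0=g-g''/\lambda^2,\qquad q_0=q-q''/\lambda^2.$$
By (3.1), $g_0$ is a density lying between $3g/4$ and $5g/4$. Integration by parts gives $\kappa*g_0=g$.

Each $W_j$ will have range $\mathbb N=\{0,1,\dots\}$. Let $f_j:\mathbb N\to\mathbb N$ move the binary digit in position $r\ge0$ to position $nr+j-1$. Then $f(w)=\sum_jf_j(w_j)$ is injective on $\mathbb N^n$. Write $w\sim y$ if $w$ and $y$ agree in at least one coordinate.

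Given $b\in\mathbb R$, set $C=2e^{|b|/2}$ and $R=68C^2$. Let $\mu_b$ be the geometric distribution on $\mathbb N$ with largest mass $1/(nR(2R+1))$, and write $\mu=\mu_b^{\otimes n}$.

**Lemma 3.2.** *There are functions $\rho_{b,y}(s)$, for $y\in\mathbb N^n$, measurable in $(b,s)$, such that:*

*(i) $K_{b,s}(y):=\rho_{b,y}(s)/g_0(s-b)$ is a probability distribution in $y$, with $\mu/(2C^2)\le K_{b,s}\le2C^2\mu$;*

*(ii) $\int\rho_{b,y}(s)\,ds=\mu(y)$, and whenever $w\sim y$,*
$$\int\big[\sigma(f(w)-s)-q(f(w))\big]\rho_{b,y}(s)\,ds=0.$$

*Proof.* We first build a slowly varying holomorphic partition of unity with prescribed zeros. Define
$$P_y(z)=\prod_{w\sim y}\tanh^2\Big(\frac{z-f(w)}R\Big),\qquad \bar P=\sum_y\mu(y)P_y.$$
As the $f(w)$ are distinct integers, the products converge locally uniformly on $|\operatorname{Im}z|<\pi R/4$. Every factor has modulus at most one there. Cauchy's estimate on discs of radius $R/2$ therefore gives
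$$|P_y(z)-P_y(\operatorname{Re}z)|\le8/R\quad\text{for }|\operatorname{Im}z|\le4,$$
and the same holds for $\bar P$. For real $s$, we have $P_y(s)\in[0,1]$ and
$$1-\bar P(s)\le\sum_w\mu\{y:y\sim w\}\operatorname{sech}^2\Big(\frac{s-f(w)}R\Big)\le\frac1R.$$
Here we used $\mu\{y:y\sim w\}\le1/(R(2R+1))$ and $\sum_{l\in\mathbb Z}\operatorname{sech}^2((s-l)/R)\le2R+1$.

Hence $|\bar P-1|\le9/R\le1/2$ on $|\operatorname{Im}z|\le4$. On this strip, the functions $\chi_y=P_y/\bar P$ are holomorphic and satisfy
$$\sum_y\mu(y)\chi_y=1,\qquad|\chi_y(z)-P_y(\operatorname{Re}z)|\le\frac{34}R=\frac1{2C^2}. \tag{3.3}$$

Now let $\Delta(z)=q_0(z-b)-q(z)$, and define
$$H_y=\mu(y)(q+\chi_y\Delta),\qquad\rho_{b,y}(s)=\frac1\pi\operatorname{Im}H_y(s+i\pi).$$
These functions are measurable in $(b,s)$, and (3.3) gives $\sum_y\rho_{b,y}(s)=g_0(s-b)$. Integrating $q'$ along the line $\operatorname{Im}z=\pi$ and using (3.1),
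$$|\Delta(s+i\pi)|\le\pi g(s)\big(e^{|b|/2}-1+\tfrac14e^{|b|/2}\big)\le\pi Cg(s).$$
By (3.3), the ratio $\rho_{b,y}(s)/\mu(y)$ is therefore within $g(s)/(2C)$ of
$$(1-P_y(s))\,g(s)+P_y(s)\,g_0(s-b).$$
Both $g(s)$ and $g_0(s-b)$ lie in $[g(s)/C,\,Cg(s)]$. Thus the ratio lies in $[g(s)/(2C),\,2Cg(s)]$, which proves (i).

Finally, $H_y$ is real on the real axis, is bounded on $|\operatorname{Im}z|\le\pi$, and tends uniformly to zero there as $\operatorname{Re}z\to-\infty$. Lemma A.1 gives
$$\int\sigma(t-s)\rho_{b,y}(s)\,ds=H_y(t).$$
Letting $t\to\infty$ shows that $\rho_{b,y}$ has mass $\mu(y)$. If $w\sim y$, then $\chi_y(f(w))=0$, so $H_y(f(w))=\mu(y)q(f(w))$. This proves (ii). □

### 3.2 The omitted covariates

Let $Z_i=(V_i,T_i,U_{i,i+1},\dots,U_{i,m+1})$. The coordinate $V_i$ is real, and the others lie in $[0,1)$ with addition modulo one. The $U_{i,l}$ are fresh independent uniform variables, and
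$$V_i=\epsilon_i-\sum_{l<i}V_l,\qquad T_i=N_i+\sum_{l<i}U_{l,i},$$
where $\epsilon_i$ has density $g$. To specify $N_i$, put
$$L_i=2^i\exp\Big((\lambda+1)\sum_{l\le i}|V_l|\Big),\qquad\delta_i=L_i^{-2}\le\tfrac14.$$
Using fresh noise, draw $N_i$ uniformly from $[0,\delta_i)$ with probability $1-\delta_i$, and uniformly from $[\delta_i,1)$ otherwise. Each $Z_i$ then has a strictly positive conditional density.

The coordinate $T_i$ is a noisy check on whether $Z_i$ has been targeted. As in randomized response [Warner, 1965], we remove the bias of this check by setting
$$\xi_i=\frac{\mathbb 1\big[T_i-\sum_{l<i}U_{l,i}\notin[0,\delta_i)\big]-\delta_i}{1-2\delta_i}.$$
Note that $\xi_i$ is always within $2\delta_i$ of $0$ or $1$.

Write $V=\sum_iV_i$, $c_i=\sum_{l>i}V_l$ and $U=\sum_iU_{i,m+1}$. Define random functions of $b$ by
$$\kappa_i(b)=\frac{\kappa(b-c_i)\,g_0(V-b)}{g(V-c_i)},\qquad M_1=\kappa_1,\qquad M_i=(1-\xi_i)\kappa_i+\xi_iM_{i-1}.$$

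**Lemma 3.3.** *For every value of $Z$, the function $M_m$ is a probability density. Suppose an intervention leaves some $Z_i$ untargeted, and let $Z_r$ be the last such variable. Then $c_r$ is constant, $V$ has density $g(\cdot-c_r)$, and*
$$\mathbb E[M_m(b)\mid V]=\kappa_r(b).$$
*Moreover, $U$ is uniform and independent of $(V_i,\xi_i)_{i\le m}$.*

*Proof.* Since $\kappa*g_0=g$, each $\kappa_i$ integrates to one, and so does each $M_i$. We show inductively that $M_i/\kappa_i\in[1/L_i,L_i]$, which is clear for $i=1$.

As $c_{i-1}-c_i=V_i$, we have $|\log(\kappa_{i-1}/\kappa_i)|\le(\lambda+1)|V_i|$. The induction hypothesis then puts $x=M_{i-1}/\kappa_i$ in $[2/L_i,L_i/2]$. The ratio $M_i/\kappa_i=1+\xi_i(x-1)$ is within $2\delta_i\cdot L_i/2=1/L_i$ of either $1$ or $x$. This completes the induction.

Under the intervention, $Z_{r+1},\dots,Z_m$ are constant and $V=\epsilon_r+c_r$. Condition on $Z_1,\dots,Z_{r-1}$ and $V_r$. This fixes every $V_i$, $\delta_i$ and $\kappa_i$, as well as $\xi_i$ and $M_i$ for $i<r$.

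The variables $\xi_r,\xi_{r+1},\dots,\xi_m,U$ are now functions of $N_r,U_{r,r+1},\dots,U_{r,m},U_{r,m+1}$ respectively, so they are independent. The variable $U$ is uniform, $\xi_r$ has mean zero, and $\xi_i$ has mean one for $i>r$. The recursion shows that each of $M_r,\dots,M_m$ has conditional mean $\kappa_r$, which depends only on $V$. □

### 3.3 Completing the construction

*Proof of Theorem 3.1.* By Lemma 3.2(i) and Lemma A.2, there are a distribution $K'_{b,s}$ and a number $\varepsilon(b)\in(0,1)$, both measurable in their arguments, with the following property. If we draw a vector from $K'_{b,s}$ and independently resample each coordinate from $\mu_b$ with probability $\varepsilon(b)$, the result has distribution $K_{b,s}$.

Any probability kernel into a standard Borel space can be realized as a measurable function of its argument and one uniform variable [Kallenberg, 2002, Lemma 3.22]. Using $U$ as that variable, we define functions $B$ and $W'$ of $Z$ by drawing $B$ from $M_m$ and then $W'$ from $K'_{B,V}$.

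The structural equation for $W_j$ returns $W'_j$ with probability $1-\varepsilon(B)$, and a fresh draw from $\mu_B$ otherwise. It has only the $Z_i$ as inputs, and gives every value positive probability. Finally, set
$$\mathbb P(Y=1\mid Z,W)=\sigma(f(W)-V).$$
This is a logistic model in which every covariate is a parent of $Y$.

Take an environment allowed by the theorem, and let $Z_r$ be as in Lemma 3.3. If every $W_j$ is targeted, then $r=m$. Thus $V$ has density $g$, and the claim is (3.2).

Otherwise, let $J\neq\emptyset$ index the untargeted $W_j$. Let $W^\circ$ be the vector produced by the structural equations for $W$ before its targeted coordinates are overwritten. By Lemma 3.3, the joint density of $(V,B,W^\circ)$ at $(s,b,y)$ is
$$\kappa(b-c_r)\,g_0(s-b)\,K_{b,s}(y)=\kappa(b-c_r)\,\rho_{b,y}(s).$$
For any $w$ agreeing with the assigned values, it follows that
$$\mathbb E\big[(Y-q(f(w)))\,\mathbb 1[W=w]\big]=\sum_{y:\,y_J=w_J}\int\kappa(b-c_r)\int\big[\sigma(f(w)-s)-q(f(w))\big]\rho_{b,y}(s)\,ds\,db.$$
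Every $y$ in the sum satisfies $y\sim w$, so the right side vanishes by Lemma 3.2(ii). □

*Proof of Theorem 1.1(ii).* Sufficiency follows from part (iii). Suppose (1.2) fails for $(S,j)$. If $S=\emptyset$, then $j$ is never targeted, and the example in Section 2.2 applies. Otherwise, use Theorem 3.1 with $W=X_S$, $Z=X_{[p]\setminus S}$ and $Z_m=X_j$. Then $H_{0,S}(\mathcal E)$ is true although $j\in\mathrm{pa}(Y)\setminus S$. □

We note that the range of each $Z_i$ is Borel isomorphic to $\mathbb R$, so all covariates can be taken to be real. The example also does not rely on infinite variances. Given $B=b$, an untargeted $W_j$ has distribution $\mu_b$, and $f_j(l)\le(2l)^n$. The conditional second moment of $f_j(W_j)$ is therefore $O(e^{4n|b|})$, which is integrable against $\kappa(b-c_r)$ because $\lambda=5n$.

## Section 4. An example with binary covariates

The previous construction uses infinite ranges and unbounded functions. We now show that neither is needed for a lower bound of linear order. For binary covariates additive predictors are linear, so (1.1) is the logistic regression hypothesis of [Essay, Section 2].

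**Theorem 4.1.** *For every $k\ge1$, there is a logistic model with $O(k)$ binary covariates, a strictly positive joint distribution and $22k+1$ parents of $Y$, such that $|S(\mathcal E)|\le6k$ for the design of all target sets of size at most $k$. The implied constant is absolute.*

In Section 4.1 we solve a limiting problem, in which $\sigma$ is a step function and some mechanisms are deterministic. Section 4.2 perturbs this solution into a model.

### 4.1 A limiting problem

Let $m=16k+1$ and $n=6k$, and write $|z|$ for the number of ones in a binary vector. Consider pairs $(A,a)$ with $A\subseteq[m]$, $|A|\le k$ and $a\in\{0,1\}^A$. Given $\zeta\in\{0,1\}^m$, let $z$ be obtained by overwriting $\zeta_A$ with $a$. For non-constant $\zeta$, define
$$\phi(\zeta,z)=\frac1{|\zeta|}\sum_{i:\zeta_i=1}z_i-\frac1{m-|\zeta|}\sum_{i:\zeta_i=0}z_i.$$
This weight exactly undoes the effect of overwriting on the distribution of $|z|$, in the following sense.

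**Lemma 4.2.** *For every $(A,a)$ and every integer $u$ with $2k<u<m-2k$,*
$$\sum_{\zeta:\,|z|=u}\binom m{|\zeta|}^{-1}\phi(\zeta,z)=1.$$
*Each value of $\phi$ in this sum lies in $[1/(k+1),1]$.*

*Proof.* The bounds hold because $k<|\zeta|<m-k$ and at most $k$ coordinates are changed.

For the identity, order the coordinates uniformly at random as $i_1,\dots,i_m$. Let $\zeta^c$ be the indicator of the first $c$ of them, and let $z^c$ be its overwritten version. At step $c$, the vector $z^c$ gains a one if $i_c\notin A$, and is otherwise unchanged. So $|z^c|=u$ on a non-empty interval $c_0\le c\le c_1$, on which $z^c$ is constant, with a one at $i_{c_0}$ and a zero at $i_{c_1+1}$. Telescoping gives
$$\sum_{c=1}^{m-1}\mathbb 1[|z^c|=u]\,\big(z^c_{i_c}-z^c_{i_{c+1}}\big)=1.$$
Given $\zeta^c$, the index $i_c$ is uniform on its ones and $i_{c+1}$ is uniform on its zeros. Taking expectations proves the identity. □

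We next choose a distribution $P$ for $\zeta$. For non-constant $\zeta$, let $P(\zeta)$ be the power of two satisfying
$$16m\le\Big[\binom m{|\zeta|}P(\zeta)\Big]^{-1}<32m.$$
These masses sum to less than $1/16$. Divide the remainder equally between the two constant vectors. Then $P$ is symmetric under complementation, and can be sampled exactly from $O(k)$ fair bits. Write $\mathbb E_{A,a}$ for expectation over the resulting pair $(\zeta,z)$.

For $t=0,\dots,n$, put
$$\theta_t=\frac{m+n}2-t,\qquad h(\theta)=\sigma\Big(\frac{m/2-\theta}{32m}\Big),\qquad r_t(z)=\mathbb 1[|z|>\theta_t]-h(\theta_t).$$
The $\theta_t$ are the half-integers from $5k+\frac12$ to $11k+\frac12$.

**Lemma 4.3.** *There are functions $\Lambda_0,\Lambda_1,\Lambda_*$ of $(\zeta,z)$, summing to one and each at least $1/(120(k+1))$, such that for every $(A,a)$,*
$$\begin{aligned}\mathbb E_{A,a}[\Lambda_*r_t]&=0&&\text{for all }t,\\ \mathbb E_{A,a}[\Lambda_0r_t]&=0&&\text{for }t\le k,\\ \mathbb E_{A,a}[\Lambda_1r_t]&=0&&\text{for }t\ge n-k.\end{aligned} \tag{4.1}$$

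*Proof.* Set all three functions to $1/3$ when $\zeta$ and $z$ differ in more than $k$ places. From now on, consider only the other pairs. Define
$$G(\zeta,z)=\frac{\big[h(|z|-\frac12)-h(|z|+\frac12)\big]\,\phi(\zeta,z)}{\binom m{|\zeta|}P(\zeta)}$$
when $2k<|z|<m-2k$, and $G=0$ otherwise. As $1/5\le\sigma'\le1/4$ on the relevant interval, the non-zero values of $G$ lie in $[1/(10(k+1)),1/4]$.

Let $\tau=h(m-2k-\frac12)\in[\frac25,\frac12]$ and $\alpha=P(|\zeta|\le3k)\in[\frac{15}{32},\frac12]$, and set
$$Q=G+\frac\tau\alpha\,\mathbb 1\big[|\zeta|\le3k\text{ or }|\zeta|\ge m-3k\big].$$
At least one of the two terms is non-zero, so $Q\ge1/(10(k+1))$. Lemma 4.2 gives $\mathbb E_{A,a}G=1-2\tau$ and $\mathbb E_{A,a}[G\,\mathbb 1[|z|>\theta_t]]=h(\theta_t)-\tau$. If $|\zeta|\le3k$ then $|z|$ is below every $\theta_t$, and if $|\zeta|\ge m-3k$ it is above every $\theta_t$. Hence
$$\mathbb E_{A,a}Q=1,\qquad\mathbb E_{A,a}[Qr_t]=0\quad\text{for all }t. \tag{4.2}$$

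Let $\omega$ equal $1$ when $|\zeta|<m/2-k$, equal $0$ when $|\zeta|>m/2+k$, and equal $1/2$ otherwise. Define
$$\Lambda_*=\frac Q3,\qquad\Lambda_0=\frac Q3+\omega-Q\,\mathbb 1[|z|<\tfrac m2],\qquad\Lambda_1=\frac Q3+(1-\omega)-Q\,\mathbb 1[|z|>\tfrac m2].$$
These sum to one. Symmetry of $P$ gives $\mathbb E_{A,a}\omega=1/2$. Together with (4.2) at $t=n/2$, this shows that $\Lambda_0-Q/3$ has mean zero. It also vanishes when $|z|>m/2+2k=\theta_k$. This proves (4.1) for $\Lambda_0$, and the argument for $\Lambda_1$ is symmetric.

For the lower bound, suppose $|z|<m/2$. If $|\zeta|\le3k$, then $\omega=1$ and $Q\le1/4+16/15<4/3$. Otherwise, $\omega\ge1/2$ and $Q\le1/4$. In either case $\omega\ge3Q/4$, so $\Lambda_0\ge Q/12$. This inequality is immediate when $|z|>m/2$, and symmetry gives $\Lambda_1\ge Q/12$. □

### 4.2 From the limit to a positive model

*Proof of Theorem 4.1.* We proceed in three steps.

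**Step 1: Perturbing the equations.** The linear functionals $\Lambda\mapsto\mathbb E_{A,a}[\Lambda r_t]$ are linearly independent. Suppose a combination with coefficients $c_{A,a,t}$ vanishes, and choose $(A,a)$ with a non-zero coefficient and $A$ maximal under inclusion. Evaluate the combination at the indicator of a pair $(\zeta,z)$ which differs exactly on $A$ and has $z_A=a$. Only $(A,a)$ contributes, so
$$\sum_tc_{A,a,t}\,r_t(z)=0\quad\text{whenever }z_A=a.$$
Here $|z|$ can take every value from $k$ to $m-k$. Comparing the values on either side of $\theta_t$ gives $c_{A,a,t}=0$ for every $t$, a contradiction.

Now flip each untargeted coordinate of $z$ independently with probability $\delta$, and replace $r_t$ by
$$r_t^\delta(z)=\sigma\big((|z|-\theta_t)/\delta\big)-h(\theta_t).$$
After eliminating $\Lambda_1$, and using the first line of (4.1), its last line becomes $\mathbb E_{A,a}[\Lambda_0r_t^\delta]=\mathbb E_{A,a}r_t^\delta$. We obtain a finite linear system in $(\Lambda_0,\Lambda_*)$ whose coefficients are continuous at $\delta=0$.

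The ranges $t\le k$ and $t\ge n-k$ are disjoint, so the system has full row rank at $\delta=0$. For small $\delta>0$, it therefore has a solution close to that of Lemma 4.3. Fix such a $\delta$ and a solution with all three functions at least $1/(240(k+1))$.

**Step 2: Choosing the distribution of $W$.** Given $(\zeta,z)$, we want $W\in\{0,1\}^n$ to be all zeros with probability $\Lambda_0$, all ones with probability $\Lambda_1$, and uniform with probability $\Lambda_*$. Call this distribution $K$. We claim that $K$ is the average of $N$ strictly positive product distributions, where $N=2^{O(k)}$ is a power of two not depending on $(\zeta,z)$.

By Lemma A.2, $K$ is obtained by independently resampling the coordinates of some $K'\ge K/2$. Choose $N\ge480(k+1)2^n$, so every mass of $K'$ is at least $1/N$. List $\{0,1\}^n$ in Gray code order, in which consecutive vectors differ in one coordinate. Lay out the masses of $K'$ in this order along $[0,1)$, and cut it into $N$ equal cells.

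Each cell meets at most two consecutive vectors, and any distribution on two such vectors is a product distribution. Resampling makes each of these $N$ products strictly positive, which proves the claim.

**Step 3: Supplying the shared randomness.** We need $\ell=O(k)$ fair bits, where we take $\ell\ge k$, to generate $\zeta\sim P$ and an independent uniform index $I\in[N]$. We protect these bits with a linear code, following Chor et al. [1985].

There is an $\ell\times8\ell$ matrix over $\mathbb F_2$ in which every non-trivial combination of rows has more than $2\ell$ ones. Indeed, by Hoeffding's inequality and a union bound, a random matrix fails with probability at most $2^\ell e^{-\ell}<1$. Its rows remain independent after any $k$ columns are deleted. Applied to $8\ell$ fair bits, it therefore has uniform output even when $k$ inputs are fixed.

Our covariates are these $8\ell$ independent bits, followed by $Z_1,\dots,Z_m$ and $W_1,\dots,W_n$. Each $Z_i$ equals $\zeta_i$, flipped with probability $\delta$. The $W_j$ are drawn independently from the $I$th product distribution associated with $(\zeta,Z)$. Set
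$$\mathbb P(Y=1\mid\text{covariates})=\sigma\Big(\frac{|Z|+|W|-(m+n)/2}\delta\Big).$$

An intervention on at most $k$ covariates leaves the distribution of $(\zeta,I)$ unchanged. Let $J$ index the untargeted $W_j$. For $w$ agreeing with the assigned values,
$$\mathbb P(W=w\mid\zeta,Z)=\Lambda_0\mathbb 1[w_J\equiv0]+\Lambda_1\mathbb 1[w_J\equiv1]+2^{-|J|}\Lambda_*.$$
The first term requires $|w|\le k$, and the second requires $|w|\ge n-k$. The perturbed equations (4.1) thus give $\mathbb E[r^\delta_{|w|}(Z)\mathbb 1[W=w]]=0$. In other words,
$$\mathbb P(Y=1\mid W)=\sigma\Big(\frac{|W|-n/2}{32m}\Big)$$
in every environment, so $S(\mathcal E)$ contains none of the parents $Z_1,\dots,Z_m$. □

The covariate mechanisms can also be made additive, as in Theorem 4.5 of [Essay], if we double their number and give up positivity. List the bits in topological order. Let $\pi_j(v)$ be the probability that bit $j$ is one when the earlier bits have binary encoding $v$, extended arbitrarily to other integers. With independent uniform noises on $[0,1)$, set
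$$H_j=\sum_{i<j}2^{i-1}\mathbb 1[X_i\ge1]+\epsilon_j,\qquad X_j=\mathbb 1\big[H_j-\lfloor H_j\rfloor<\pi_j(\lfloor H_j\rfloor)\big]+\epsilon'_j,$$
and let $Y$ depend on the bits $\mathbb 1[X_j\ge1]$ as before. Assigning any real value to $H_j$ or $X_j$ simply fixes bit $j$, and the fractional parts of the $X_j$ carry no information about $Y$. Thus targets of linear size remain necessary when only the equation for the response fails to be additive.

## Section 5. When do small interventions suffice?

In both constructions, the retained covariates affect the response through a discrete set of values. Section 5.1 shows that some such feature is unavoidable. Section 5.2 returns to the models simulated in [Essay].

### 5.1 Continuous components

**Proposition 5.1.** *Consider a logistic model with $p\ge2$ in which every range is an interval and every $f_j$ is continuous. If each pair of covariates lies in a target set, then $S(\mathcal E)=\mathrm{pa}(Y)$.*

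*Proof.* Let $S$ satisfy (2.1). Call $i$ *active* if $f_i$ or $\widetilde f_i$ is non-constant. We may assume there is an active index; let $l$ be the last. Write $F=F_1+f_l(X_l)$ and $\widetilde F=\widetilde F_1+\widetilde f_l(X_l)$.

In an environment targeting $l$, the distribution of $(F_1,\widetilde F_1)$ does not depend on the assigned value $x$, and
$$\mathbb E[\sigma(F_1+f_l(x))\mid\widetilde F_1]=\sigma(\widetilde F_1+\widetilde f_l(x)).$$
Taking expectations shows that both $f_l$ and $\widetilde f_l$ are non-constant, so $l\in S$.

Let $\nu_u$ be the conditional distribution of $F_1$ given $\widetilde F_1=u$. The function $t\mapsto\sigma^{-1}\big(\int\sigma(s+t)\nu_u(ds)\big)-u$ is real analytic and strictly increasing. Choose countably many $x$ whose images under $f_l$ are dense in an interval. For almost every $u$, this function maps $f_l(x)$ to $\widetilde f_l(x)$ at all of them. It is therefore a single function $\varphi$, common to all environments targeting $l$. That is, for almost every $u$,
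$$\int\sigma(s+t)\,\nu_u(ds)=\sigma(u+\varphi(t))\quad\text{for all }t. \tag{5.1}$$

If $l$ is the only active index, we are done. Otherwise, let $j$ be the preceding active index, and target both $j$ and $l$. Changing the value of $X_j$ translates $(F_1,\widetilde F_1)$ by the corresponding increments $(d,\widetilde d)$ of $(f_j,\widetilde f_j)$. By (5.1), $\varphi(t+d)=\varphi(t)+\widetilde d$ for all $t$.

As $j$ is active, this forces $f_j$ to be non-constant. By continuity the possible $d$ fill an interval, so $\varphi(t)=\beta t+c$ with $\beta>0$. Putting $t=-u/\beta$ in (5.1) and integrating gives
$$\mathbb E\,\sigma(F_1-\widetilde F_1/\beta)=\sigma(c)$$
in every environment targeting $l$. Each $i$ can be targeted together with $l$, so Lemma 2.1 shows that $f_i-\widetilde f_i/\beta$ is constant for every $i\ne l$. Hence all parents belong to $S$. □

### 5.2 Linear Gaussian covariates

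Section 5.2 of [Essay] suggests that its identifiability theorem may extend to the particular models simulated there. Our examples do not belong to that class, and for do-interventions with all values available the suggestion is correct.

**Proposition 5.2.** *Suppose $Y$ is logistic with a linear predictor, and each covariate is affine in its parents with independent, non-degenerate Gaussian noise. Restrict (1.1) to linear predictors. If every covariate belongs to a target set, then $S(\mathcal E)=\mathrm{pa}(Y)$.*

*Proof.* Let $S$ be a set of non-descendants satisfying (2.1). If $\widetilde F$ is constant, Lemma 2.1 shows that $Y$ has no parents. Otherwise, work in the observational setting, where the non-descendants of $Y$ are non-degenerate Gaussian. Write $F=\beta\widetilde F+c+\sqrt v\,N$, with $N$ standard normal and independent of $\widetilde F$. By (2.1) and continuity,
$$\mathbb E\,\sigma(\beta t+c+\sqrt v\,N)=\sigma(t)\quad\text{for all }t.$$
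Thus $\beta>0$. As $t\to-\infty$, the left side is asymptotic to $e^{\beta t+c+v/2}$, so $\beta=1$ and $c=-v/2$. The other tail gives $c=v/2$. Therefore $F=\widetilde F$ almost surely, and their coefficients agree. □

We end by noting the scope of the lower bounds. The examples are finely tuned, and say nothing about generic parameter values or noise interventions. They constrain procedures whose validity rests on invariance alone, and a method which also uses the identities of the targets and the absence of confounding can do more. What they rule out is an extension of the faithfulness-free, single-target guarantee to all additive logistic models. Any such guarantee needs an experiment on half of the covariates.

## Bibliography

B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky. The bit extraction problem or $t$-resilient functions. In *Proc. 26th FOCS*, pages 396–407, 1985.

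F. Eberhardt. Experimental indistinguishability of causal structures. *Philos. Sci.*, 80(5):684–696, 2013.

P. Erdős. On a combinatorial problem. *Nordisk Mat. Tidskr.*, 11:5–10, 1963.

P. Erdős. On a combinatorial problem II. *Acta Math. Acad. Sci. Hungar.*, 15:445–447, 1964.

[Essay] *New advances in causal inference.* Part III Essay.

M. H. Gail, S. Wieand, and S. Piantadosi. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71(3):431–444, 1984.

Y. Gu, C. Fang, P. Bühlmann, and J. Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. 2024. arXiv:2405.04715.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Noisy-OR models with latent confounding. In *Proc. 27th UAI*, 2011. arXiv:1202.3735.

O. Kallenberg. *Foundations of Modern Probability.* Springer, 2nd edition, 2002.

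L. Kook, S. Saengkyongam, A. R. Lundborg, T. Hothorn, and J. Peters. Model-based causal feature selection for general response types. 2024. arXiv:2309.12833.

B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. 2026. arXiv:2607.11816.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. Ser. B*, 78(5):947–1012, 2016.

J. Radhakrishnan and A. Srinivasan. Improved bounds and algorithms for hypergraph 2-coloring. *Random Structures Algorithms*, 16(1):4–32, 2000.

Z. Wang and T. A. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika*, 90(4):765–775, 2003.

S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60:63–69, 1965.

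## Appendices

### 1 Inverting a logistic mixture

The following is a form of the classical Stieltjes inversion formula.

**Lemma A.1.** *Let $H$ be holomorphic near the strip $|\operatorname{Im}z|\le\pi$, bounded on it, and real on the real axis. Suppose $H\to0$ uniformly in the strip as $\operatorname{Re}z\to-\infty$, and that $\rho(s)=\pi^{-1}\operatorname{Im}H(s+i\pi)$ is integrable. Then $\int\sigma(t-s)\rho(s)\,ds=H(t)$ for all real $t$.*

*Proof.* Integrate $H(z)/(1-e^{z-t})$ anticlockwise around the rectangle with corners $\pm M\pm i\pi$, where $M>|t|$. The only possible pole is at $t$, with residue $-H(t)$. The integrals over the vertical sides vanish as $M\to\infty$. On the horizontal sides, $1/(1-e^{z-t})=\sigma(t-s)$. By reflection, $H(s-i\pi)-H(s+i\pi)=-2\pi i\rho(s)$, and the residue theorem gives the result. □

### 2 Undoing a small amount of resampling

**Lemma A.2.** *Let $\mu_0$ be a strictly positive distribution on a countable set, let $\mu=\mu_0^{\otimes n}$, and let $c\ge1$. There is $\varepsilon\in(0,1)$, depending only on $c$ and $n$, with the following property. Every distribution $K$ with $\mu/c\le K\le c\mu$ arises from a distribution $K'\ge K/2$ by independently resampling each coordinate from $\mu_0$ with probability $\varepsilon$.*

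*Proof.* Let $R_j$ be the operator on signed measures which resamples coordinate $j$. These operators commute, are idempotent and preserve total mass. They are contractions in the norm $\|K\|=\sup_y|K(y)|/\mu(y)$. The resampling operator is $\prod_j(I-\varepsilon(I-R_j))$, and applying its inverse gives
$$K'=\prod_{j=1}^n\Big(I+\frac\varepsilon{1-\varepsilon}(I-R_j)\Big)K.$$
This has total mass one, and
$$\|K'-K\|\le c\Big[\Big(1+\frac{2\varepsilon}{1-\varepsilon}\Big)^n-1\Big].$$
Choose $\varepsilon$ so that the right side equals $1/(2c)$. Then $K'\ge K-\mu/(2c)\ge K/2$. The explicit formulas also give the measurability used in Section 3.3. □
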